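# Sharp separation thresholds for the generalized SOBI estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized SOBI estimator (gSOBI) separates independent time series by maximizing a weighted sum of squared linear and quadratic autocorrelations. We determine how far it can be improved by tuning the weight. We consider a fixed number $p\ge4$ of ARMA-GARCH(1,1) components with nonnegative, uniformly summable moving average coefficients, a uniform eighth moment condition and GARCH coefficients bounded away from zero. The lag sets are fixed and nested, and each pair of components is distinguishable by a small margin $\delta$. For a weight $b\in[1/2,1)$ and large sample size $n$, the worst-case mean squared error, when small, has exact order $n^{-1}\{(1-b)^2\delta^{-4}+(1-b)^{-1}\delta^{-2}\}$. A fixed weight therefore needs $\delta\gg n^{-1/4}$, and the best weight needs $\delta\gg n^{-3/8}$. The exponent $3/8$ cannot be improved even if every lag receives its own weight, chosen with knowledge of both the data and the true mixing matrix. The threshold for arbitrary estimators is $n^{-1/2}$, and it is attained when the quadratic autocorrelations are replaced by cumulants.

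*Keywords:* ARMA-GARCH Processes, Blind Source Separation, Minimax Lower Bound, Minimum Distance Index, Weak Identification

## 1 Introduction

Independent component analysis (ICA) recovers independent latent series from their linear mixtures. For time series, two kinds of temporal structure are commonly used. Differences between linear autocorrelations are exploited by SOBI (Belouchrani et al., 1997; Miettinen et al., 2016; Pan et al., 2022). Volatility clustering is exploited by the cumulant method of Hyvärinen (2001) and by vSOBI (Matilainen et al., 2017).

Miettinen, Matilainen, Nordhausen and Taskinen (2020), henceforth MMNT, combined the SOBI and vSOBI criteria with weights $b$ and $1-b$. They derived the limiting distribution of the resulting gSOBI estimator for a fixed model. After comparing weights in four models, they recommended $b=0.9$. This leaves open how much a better weight could gain, and whether a well-tuned gSOBI comes within a constant factor of the best estimator.

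We answer both questions for the class of ARMA-GARCH models defined in Section 3. Let $\delta$ be the margin by which the components are distinguishable. The worst-case errors, capped at a constant, are as follows.

| Estimator | Order of the squared error | Separation threshold |
|---|---|---|
| gSOBI, fixed $b\in[1/2,1)$ | $n^{-1}\delta^{-4}$ | $n^{-1/4}$ |
| gSOBI, best weights | $n^{-1}\delta^{-8/3}$ | $n^{-3/8}$ |
| best possible estimator | $n^{-1}\delta^{-2}$ | $n^{-1/2}$ |

The loss comes from a conflict between two kinds of pairs. Two similar Gaussian series require a small weight on the quadratic part, whose noise does not shrink as the series approach each other. A weakly heteroscedastic series next to a nearly white one requires a large weight, since otherwise the noise of the linear part dominates. When both pairs are present, no weight suits both.

Several earlier works are related. Information bounds for correlated sources go back to Pham and Garat (1997), and Afsari (2008) studied the conditioning of joint diagonalization. Tichavský et al. (2008) combined two separation methods for mixtures containing sources of different types. For iid data, Sokol et al. (2014) studied sources approaching Gaussianity at the scale $n^{-1/2}$, and Auddy and Yuan (2023) showed that sample kurtosis is suboptimal in growing dimension. The last row of the table rests on familiar ideas, namely a two-point bound and the cumulant of Hyvärinen (2001). Our main contribution is the first two rows. To our knowledge, neither the exact dependence of the risk on the weight nor a lower bound covering all weights has been obtained before.

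Sections 2 and 3 describe the model. Section 4 defines the estimators and states the results. Section 5 illustrates the size of the effect, and Section 6 concludes. The proofs are in the Appendix.

## 2 Independent component model

We observe $x_t=\Omega s_t$, $t=1,\dots,n$, where $\Omega$ is an invertible $p\times p$ matrix. The components of $s_t$ are mutually independent stationary series with mean zero and variance one.

An estimate $\hat\Gamma$ of $\Omega^{-1}$ is assessed by the minimum distance index $D(\hat\Gamma\Omega)$ of Ilmonen et al. (2010). For a matrix $G$ with rows $g_j^T$, it can be written as
$$
D(G)^2=\frac1{p-1}\min_\pi\sum_{j=1}^p\sin^2\angle(g_j,e_{\pi(j)}),\tag{1}
$$
where $\pi$ runs over permutations and $e_1,\dots,e_p$ is the standard basis.

Fix finite lag sets $\emptyset\ne\mathcal T_2\subseteq\mathcal T_1$ with $1\in\mathcal T_1$, and write
$$
\mu_{\tau j}=E(s_{tj}s_{t+\tau,j}),\qquad \nu_{\tau j}=E(s_{tj}^2s_{t+\tau,j}^2)-1,\qquad \kappa_{\tau j}=\nu_{\tau j}-2\mu_{\tau j}^2 .
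$$
The last quantity is a fourth cumulant and vanishes for Gaussian series. Let $\mu_j=(\mu_{\tau j})_{\tau\in\mathcal T_1}$.

## 3 ARMA-GARCH model

The components are
$$
s_{tj}=\sum_{i\ge0}\psi_{ij}z_{t-i,j},\qquad z_{tj}=\sigma_{tj}\epsilon_{tj},\qquad \sigma_{tj}^2=1-\alpha_j-\beta_j+\alpha_jz_{t-1,j}^2+\beta_j\sigma_{t-1,j}^2,
$$
where the $\epsilon_{tj}$ are iid standard normal (Bollerslev, 1986). The choice $\alpha_j=0$ gives a Gaussian series.

Fix $M\ge2$, $\beta_0\in(0,1)$ and $r\in(\beta_0^4,1)$. The class $\mathcal P(\delta)$ consists of the models satisfying the following assumptions.

- **(A1)** $\psi_{ij}\ge0$, $\sum_i\psi_{ij}^2=1$ and $\sum_i\psi_{ij}\le M$.
- **(A2)** $\alpha_j\ge0$, $\beta_j\ge\beta_0$ and $E(\alpha_j\epsilon_{tj}^2+\beta_j)^4\le r$.
- **(A3)** $\|\mu_j-\mu_k\|+\alpha_j+\alpha_k\ge\delta$ for all $j\ne k$.

The last part of (A2) is a uniform version of the eighth moment condition of MMNT. All components in their simulations satisfy (A1) and (A2) with $M=2$, $\beta_0=0.7$ and $r=0.85$. Assumption (A3) says that any two components differ in their autocorrelations, or that one of them is heteroscedastic.

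The risk of an estimator is
$$
\mathcal R(\hat\Gamma)=\sup_{\mathcal P(\delta),\,\Omega}E\,D(\hat\Gamma\Omega)^2 .
$$
Throughout, $p\ge4$ is fixed. The positive constants $c,C,\delta_0,n_0$ and the constants in $O(\cdot)$ depend only on $p,\mathcal T_1,\mathcal T_2,M,\beta_0,r$. The values of $c$ and $C$ may change from line to line.

## 4 Generalized SOBI estimator

Let $\hat S$ be the sample covariance matrix and $y_t=\hat S^{-1/2}(x_t-\bar x)$. Write $\operatorname{ave}$ for the average over $t=1,\dots,n-\tau$, and put
$$
\hat\mu_\tau(u)=\operatorname{ave}(u^Ty_t)(u^Ty_{t+\tau}),\qquad \hat\nu_\tau(u)=\operatorname{ave}(u^Ty_t)^2(u^Ty_{t+\tau})^2-\|u\|^4 .
$$

**Definition 1** (MMNT). The gSOBI estimator with weight $b\in[0,1]$ is $\hat\Gamma_b=U\hat S^{-1/2}$, where the orthogonal matrix $U=(u_1,\dots,u_p)^T$ maximizes
$$
b\sum_{\tau\in\mathcal T_1}\sum_j\hat\mu_\tau(u_j)^2+(1-b)\sum_{\tau\in\mathcal T_2}\sum_j\hat\nu_\tau(u_j)^2 .\tag{2}
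$$

Any measurable choice of maximizer is allowed.

### 4.1 Risk for a given weight

**Theorem 1.** *Assume (A1)–(A3), $0<\delta\le\delta_0$ and $n\ge n_0$. Put $\lambda=1-b$ and*
$$
h(\lambda,\delta)=\frac{\lambda^2}{\delta^4}+\frac1{\lambda\delta^2}.
$$
*For all $b\in[1/2,1)$,*
$$
c\min\{1,h(\lambda,\delta)/n\}\le\mathcal R(\hat\Gamma_b)\le C\min\{1,h(\lambda,\delta)/n\}.
$$
*The lower bound holds for all $b\in[0,1]$, with $h(0,\delta)=\infty$.*

The two terms of $h$ balance at $\lambda=\delta^{2/3}$, where $h=2\delta^{-8/3}$.

### 4.2 Weights chosen with hindsight

Theorem 1 does not rule out gains from estimating the weight, selecting lags or weighting lags separately. To cover all of these, consider
$$
\hat F(U)=\sum_{\tau\in\mathcal T_1}a_\tau\sum_j\hat\mu_\tau(u_j)^2+\sum_{\tau\in\mathcal T_2}\ell_\tau\sum_j\hat\nu_\tau(u_j)^2,\tag{3}
$$
with nonnegative weights $a_\tau,\ell_\tau$ summing to one. The stationary points of $\hat F$ on the orthogonal group are the solutions of the corresponding estimating equations.

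**Theorem 2.** *Let $0<\delta\le\delta_0$ and $n\ge n_0$. There are a model in $\mathcal P(\delta)$ and an event of probability at least $c$ on which*
$$
D(U\hat S^{-1/2}\Omega)^2\ge c\min\Big\{1,\frac1{n\delta^{8/3}}\Big\}
$$
*holds simultaneously for all weights in (3) and all stationary points $U$ of (3).*

The bound thus holds even if an oracle who knows $\Omega$ inspects the data and then selects the weights and the solution. In the model used, only one component is non-Gaussian.

### 4.3 The minimax rate

**Definition 2.** The corrected estimator $\tilde\Gamma_b$ is obtained by replacing $\hat\nu_\tau$ in (2) with $\hat\kappa_\tau=\hat\nu_\tau-2\hat\mu_\tau^2$.

**Theorem 3.** *Assume (A1)–(A3), $0<\delta\le\delta_0$ and $n\ge n_0$. Every estimator satisfies $\mathcal R(\hat\Gamma)\ge c\min\{1,(n\delta^2)^{-1}\}$. For $b\in[1/2,1)$,*
$$
\mathcal R(\tilde\Gamma_b)\le\frac{C}{(1-b)\,n\delta^2}.
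$$

The three theorems give the following thresholds.

**Corollary 1.** *Consider the classes $\mathcal P(\delta_n)$ with $\delta_n\to0$.*

1. *For fixed $b\in[1/2,1)$, the risk of gSOBI tends to zero if and only if $n^{1/4}\delta_n\to\infty$.*
2. *Some choice of weights in (3), possibly data-dependent, has risk tending to zero if and only if $n^{3/8}\delta_n\to\infty$. In that case gSOBI with $b=1-n^{-1/4}$ succeeds.*
3. *Some estimator has risk tending to zero if and only if $n^{1/2}\delta_n\to\infty$. In that case $\tilde\Gamma_b$ succeeds for every fixed $b\in[1/2,1)$.*

## 5 Example

The following leading-order calculation is an illustration and is not used in the proofs. Take two Gaussian AR(1) components with coefficients $1/2$ and $1/2+\delta$, and let $\mathcal T_1=\mathcal T_2=\{1\}$. Each row contributes
$$
\varphi(\hat\mu)+4\lambda\hat\mu^2\hat\kappa+\lambda\hat\kappa^2,\qquad \varphi(x)=bx^2+4\lambda x^4,
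$$
to (2). Linearize the estimating equation for the rotation angle at fixed $\delta$. The first term reproduces the SOBI error, whose limiting variance is about $3/(8\delta^2)$.

The second term adds an uncorrelated error. Its denominator is about $2\varphi''(1/2)\delta^2$. With $\varrho_i=2^{-|i|}$, its numerator has limiting variance about
$$
8\lambda^2\sum_{i\in\mathbb Z}\big(4\varrho_i^4+16\varrho_i^2\varrho_{i+1}\varrho_{i-1}+4\varrho_{i+1}^2\varrho_{i-1}^2\big)=91.6\,\lambda^2 .
$$
Keeping the leading part of each term, the limiting variance of the angle is
$$
\frac3{8\delta^2}+\frac{22.9\,\lambda^2}{(2b+12\lambda)^2\delta^4}.
$$
For $b=0.9$ this is about $1+0.068/\delta^2$ times the variance of SOBI, a factor of roughly 28 at $\delta=0.05$.

## 6 Conclusion

Over $\mathcal P(\delta)$, tuning gSOBI lowers the worst-case error from order $n^{-1}\delta^{-4}$ to order $n^{-1}\delta^{-8/3}$, and no further. The remaining gap to the minimax rate is closed by subtracting $2\hat\mu_\tau^2$ from the quadratic autocorrelations, and a fixed weight is then sufficient.

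The lower bounds carry over to any larger class of models. The upper bounds are proved for global maximizers under (A1)–(A3). We have not treated growing lag sets, other nonlinearities or optimal constants.

## Appendix

### A.1 Preliminaries

The sets of maximizers and of stationary points are affine equivariant, so we take $\Omega=I$ except in Section A.4. Matrix norms are Frobenius norms unless stated otherwise. For a unit vector with coordinates $u_k$, put $w_k=u_k^2$. By independence, the population versions of $\hat\mu_\tau,\hat\kappa_\tau,\hat\nu_\tau$ are
$$
\mu_\tau(u)=\sum_kw_k\mu_{\tau k},\qquad \kappa_\tau(u)=\sum_kw_k^2\kappa_{\tau k},\qquad \nu_\tau(u)=2\mu_\tau(u)^2+\kappa_\tau(u).\tag{4}
$$

We use the following result of Wu (2005). Let $A_t$ be a stationary causal function of iid innovations. Put $\vartheta_t=\|A_t-A_t^*\|_2$, where $A_t^*$ is computed with the innovation at time 0 replaced by an independent copy. If $\sum_{t\ge0}\vartheta_t<\infty$, then the central limit theorem holds with the usual long-run variance, and
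$$
\Big\|\sum_{t=1}^n(A_t-EA_t)\Big\|_2\le\sqrt n\sum_{t\ge0}\vartheta_t .\tag{5}
$$

Consider the averages of all monomials of degree at most four in the coordinates of $(s_t,s_{t+\tau})$, for $\tau\in\mathcal T_1\cup\{0\}$. Let $\xi$ be the largest absolute deviation of such an average from its expectation.

**Lemma 1.** *Under (A1) and (A2):*

*(i) $c\alpha_j\le\kappa_{\tau j}\le C\alpha_j$ for $\tau\in\mathcal T_2$.*

*(ii) $E\xi^2\le C/n$. If $\xi\le c$, then $\|\hat S^{-1/2}-I\|\le C\xi$, and $|\hat\mu_\tau-\mu_\tau|+|\hat\nu_\tau-\nu_\tau|\le C\xi$ on the unit sphere.*

*Proof.* Drop the index $j$.

(i) Put $\gamma(0)=\operatorname{var}\sigma_0^2$ and $\gamma(i)=\operatorname{cov}(z_0^2,z_i^2)$ for $i\ne0$. The GARCH recursion gives
$$
\gamma(0)=\frac{2\alpha^2}{1-E(\alpha\epsilon^2+\beta)^2},\qquad \gamma(i)=(\alpha+\beta)^{i-1}\{2\alpha+(3\alpha+\beta)\gamma(0)\},\quad i\ge1 .
$$
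Hence $0\le\gamma(i)\le C\alpha$ for all $i$, and $\gamma(\tau)\ge2\alpha\beta_0^{\tau-1}$.

By sign symmetry, a fourth cumulant of $z$ vanishes unless its time indices form two pairs. Also $Ez^4-3=3\gamma(0)$. With $\psi_i=0$ for $i<0$, it follows that
$$
\kappa_\tau=\sum_{i,m\in\mathbb Z}\gamma(i-m)\big(\psi_i^2\psi_{m+\tau}^2+2\psi_i\psi_{i+\tau}\psi_m\psi_{m+\tau}\big).
$$
All terms are nonnegative, so $\gamma(\tau)\sum_i\psi_i^4\le\kappa_\tau\le3\sup_i\gamma(i)$. Hölder's inequality gives $\sum_i\psi_i^4\ge M^{-2}$.

(ii) Minkowski's inequality gives $\|\sigma_t^2\|_4\le(1-r^{1/4})^{-1}$. For $t\ge1$,
$$
|\sigma_t-\sigma_t^*|^2\le|\sigma_t^2-\sigma_t^{*2}|=|\sigma_1^2-\sigma_1^{*2}|\prod_{i=1}^{t-1}(\alpha\epsilon_i^2+\beta).
$$
Thus $\|z_t-z_t^*\|_8\le Cr^{t/8}$ and $\sum_t\|s_t-s_t^*\|_8\le C$. Hölder's inequality and (5) yield $E\xi^2\le C/n$. The remaining claims hold because $\hat S^{-1/2}$ and the coefficients of $\hat\mu_\tau,\hat\nu_\tau$ are smooth functions of the averages near their expectations. ∎

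A quadratic or quartic form bounded by $\eta$ on the unit sphere has coefficients and derivatives of size $O(\eta)$ there. We use this without further comment.

For orthogonal $U$, let $d(U)=\min_\Pi\|\Pi U-I\|$, the minimum being over signed permutation matrices. All our criteria are invariant under $U\mapsto\Pi U$. By (1) and Lemma 1, if $\xi\le c$ then
$$
c\,d(U)-C\xi\le D(U\hat S^{-1/2})\le C\,d(U)+C\xi .\tag{6}
$$

The next lemma restricts the problem to a subset $J$ of the components. We regard $\mathbb R^J$ as a subspace of $\mathbb R^p$.

**Lemma 2.** *Let $U$ be orthogonal and $\rho^2=\sum_{j\in J,k\notin J}u_{jk}^2$. There are an orthogonal matrix $Q$ with rows $q_j^T$, $j\in J$, and an isometry $R:\mathbb R^J\to\mathbb R^p$ such that $u_j=Rq_j$ and $\|Q-U_{JJ}\|\le C\rho^2$. For unit $q\in\mathbb R^J$,*
$$
\|Rq-q\|\le C\rho,\qquad |\mu_\tau(Rq)-\mu_\tau(q)|+|\nu_\tau(Rq)-\nu_\tau(q)|\le C\rho^2 .
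$$
*If $U$ is a maximizer or a stationary point of (3), then $Q$ is one for the criterion on $\mathbb R^J$ built from $\hat\mu_\tau\circ R$ and $\hat\nu_\tau\circ R$.*

*Proof.* Take the polar decomposition $U_{JJ}=QP$. The squared singular values of $U_{JJ}$ lie in $[1-\rho^2,1]$, so $\|P-I\|\le C\rho^2$. Let $U_J$ consist of the rows indexed by $J$, and put $R=U_J^TQ$.

The $J$-block of $R$ is $P$, and the remaining block has norm $\rho$. The squared coordinates of $Rq$ and $q$ therefore differ by $O(\rho^2)$, and (4) gives the bounds. Finally, replacing $Q$ by another orthogonal matrix while keeping the rows of $U$ outside $J$ produces an orthogonal matrix. ∎

### A.2 Upper bounds in Theorems 1 and 3

Let $b\in[1/2,1)$ and $\lambda=1-b$. Define
$$
v_j=\sum_{\tau\in\mathcal T_2}\mu_{\tau j}^2,\qquad N_j=v_j+\alpha_j,\qquad g_{jk}=\|\mu_j-\mu_k\|^2+\lambda(\alpha_jN_j+\alpha_kN_k).
$$
By (A3), either $\|\mu_j-\mu_k\|\ge\delta/2$ or $\max(\alpha_j,\alpha_k)\ge\delta/4$. Hence
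$$
g_{jk}\ge c\lambda\delta^2\qquad\text{and}\qquad g_{jk}\ge c\min\{\delta^2,\lambda\delta\min(v_j,v_k)\}.\tag{7}
$$

**Lemma 3.** *Let $\tilde\mu_\tau$ and $\tilde\nu_\tau$ be quadratic and quartic forms on $\mathbb R^J$ that are within $\eta$ of $\mu_\tau$ and $\nu_\tau$ on the unit sphere. Let $U$ maximize the criterion (2) built from them, and put $v=\max_{j\in J}v_j$. After a signed permutation of the rows, $u_{jj}\ge c$ for all $j$ and*
$$
\sum_{j\ne k}g_{jk}u_{jk}^2\le C\eta^2\big(1+\lambda^2v^2/\delta^2\big).
$$

*Proof.* The matrix with entries $w_{jk}=u_{jk}^2$ is doubly stochastic. By Birkhoff's theorem we can arrange that $w_{jj}\ge1/p!$ and $u_{jj}>0$. We compare the criterion at $U$ with its value at $I$.

*Linear part.* Let $\Lambda_\tau=\operatorname{diag}(\mu_{\tau k})$, and let $\Lambda_\tau+E_\tau$ be the symmetric matrix of $\tilde\mu_\tau$. Write $\operatorname{off}$ for the off-diagonal part. Orthogonal invariance of the norm gives
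$$
\begin{aligned}
\sum_j\{\tilde\mu_\tau(e_j)^2-\tilde\mu_\tau(u_j)^2\}&=\|\operatorname{off}U(\Lambda_\tau+E_\tau)U^T\|^2-\|\operatorname{off}E_\tau\|^2\\
&\ge\tfrac12\|\operatorname{off}U\Lambda_\tau U^T\|^2-C\eta^2 .
\end{aligned}
$$
Moreover,
$$
\|\operatorname{off}U\Lambda_\tau U^T\|^2=\sum_j\sum_{k<m}w_{jk}w_{jm}(\mu_{\tau k}-\mu_{\tau m})^2\ge\sum_{j\ne k}w_{jj}w_{jk}(\mu_{\tau j}-\mu_{\tau k})^2 .\tag{8}
$$

*Quadratic part.* Suppress $\tau$. Since $\kappa_k\ge0$, Jensen's inequality gives
$$
0\le\nu(u_j)\le\sum_kw_{jk}(2\mu_k^2+w_{jk}\kappa_k).\tag{9}
$$
Apply Jensen's inequality again, together with $\nu_k^2-(2\mu_k^2+w\kappa_k)^2\ge(1-w)\kappa_k\nu_k$ for $w\in[0,1]$. This gives
$$
\sum_j\{\nu_j^2-\nu(u_j)^2\}\ge\sum_{j,k}w_{jk}(1-w_{jk})\kappa_k\nu_k\ge c\sum_{j\ne k}w_{jk}(\kappa_j\nu_j+\kappa_k\nu_k).
$$
The last step uses $1-w_{jk}\ge w_{jj}$ for $k\ne j$, and $1-w_{jj}=\sum_{k\ne j}w_{jk}$. By Lemma 1(i), $\sum_{\tau\in\mathcal T_2}\kappa_{\tau j}\nu_{\tau j}\ge c\alpha_jN_j$.

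Now let $f=\tilde\nu-\nu$. We have $\|u_j-e_j\|^2\le2\sum_{k\ne j}w_{jk}$. Formula (4) and the Cauchy–Schwarz inequality give $|\nu(u_j)-\nu_j|\le C\sum_{k\ne j}w_{jk}(\nu_j+\nu_k)$. Consequently
$$
|\nu(u_j)f(u_j)-\nu_jf(e_j)|\le C\eta\sum_{k\ne j}(N_j+N_k)|u_{jk}| .
$$
The terms involving $f^2$ are $O(\eta^2)$.

*Combination.* Since $U$ is a maximizer and $b\ge1/2$,
$$
\sum_{j\ne k}g_{jk}u_{jk}^2\le C\eta^2+C\lambda\eta\sum_{j\ne k}(N_j+N_k)|u_{jk}| .
$$
The arithmetic–geometric mean inequality turns this into
$$
\sum_{j\ne k}g_{jk}u_{jk}^2\le C\eta^2\Big(1+\max_{j\ne k}\frac{\lambda^2(N_j+N_k)^2}{g_{jk}}\Big).\tag{10}
$$
First, $\lambda^2(\alpha_j+\alpha_k)^2\le2g_{jk}$. If $\|\mu_j-\mu_k\|\ge\delta/2$, then $\lambda^2(v_j+v_k)^2/g_{jk}\le C\lambda^2v^2/\delta^2$. Otherwise we may assume $\alpha_j\ge\delta/4$. Since $|v_j-v_k|\le C\|\mu_j-\mu_k\|$, the same ratio is then at most $C+C\lambda v_j/\delta$, which is at most $C(1+\lambda^2v^2/\delta^2)$. ∎

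**Upper bound in Theorem 1.** Suppose $\xi\le c$, put $\eta=C\xi$ and write $h=h(\lambda,\delta)$. We claim that $d(U)^2\le C\eta^2h$. Since $d$ is bounded, we may assume $\eta^2h\le1$, so that
$$
\eta\le\sqrt\lambda\,\delta,\qquad \eta\le\delta^2/\lambda .\tag{11}
$$

One of the intervals $[i\lambda^{1/4},(i+1)\lambda^{1/4})$, $i=1,\dots,p+1$, contains none of the numbers $\sqrt{v_j}$. It splits the components into a lower group with $v_j\le C\sqrt\lambda$ and an upper group with $v_j\ge\sqrt\lambda$. Either group may be empty.

For $j,k$ in different groups, $g_{jk}\ge\|\mu_j-\mu_k\|^2\ge\sqrt\lambda$. Lemma 3, applied to all components, therefore bounds the off-block part of $U$ by
$$
\rho^2\le C\lambda^{-1/2}\eta^2(1+\lambda^2/\delta^2).
$$
This implies $\rho^2\le C\eta^2h$. By (11) it also implies $\rho^2\le C\eta(\delta+\sqrt\lambda)\le C\eta$.

Apply Lemma 2 to each group. Its matrix $Q$ maximizes a criterion whose forms are within $C(\eta+\rho^2)\le C\eta$ of the population forms of that group. We may thus apply Lemma 3 to each group separately. For the lower group, the first bound in (7) gives
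$$
d(Q)^2\le C\eta^2\,\frac{1+\lambda^3/\delta^2}{\lambda\delta^2}=C\eta^2h .
$$
For the upper group, both bounds in (7) give
$$
d(Q)^2\le C\eta^2\Big\{\frac1{\lambda\delta^2}+\frac{\lambda^2}{\delta^2}\Big(\frac1{\delta^2}+\frac1{\lambda^{3/2}\delta}\Big)\Big\}=C\eta^2\Big(h+\frac{\sqrt\lambda}{\delta^3}\Big)\le C\eta^2h,
$$
because $\sqrt\lambda/\delta^3$ is the geometric mean of the two terms of $h$.

The matrix $U$ is within $C\rho$ of the block diagonal matrix formed by the two matrices $Q$. This proves the claim. The risk bound follows from (6), Lemma 1(ii), $h\ge1$ and $P(\xi>c)\le C/n$. ∎

**Upper bound in Theorem 3.** The form $\hat\kappa_\tau$ is within $C\xi$ of $\kappa_\tau$. Repeat the proof of Lemma 3 with $\kappa$ in place of $\nu$. The terms $2\mu_k^2$ disappear from the quadratic part, so (10) holds with $N_j$ replaced by $\alpha_j$, also in the definition of $g_{jk}$. The maximum in (10) is then at most 2, and still $g_{jk}\ge c\lambda\delta^2$. Hence $d(U)^2\le C\xi^2/(\lambda\delta^2)$, and we conclude as above. ∎

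### A.3 Lower bounds in Theorems 1 and 2

Let $L=\max\mathcal T_1$. For small $\delta,\zeta\ge0$, consider the following components, each of unit variance.

- $s_1$ and $s_2$ are Gaussian AR(1) series with coefficients $1/2$ and $1/2+\delta$.
- $s_3$ is a GARCH(1,1) series with $\alpha=\delta$ and $\beta=\beta_0$.
- $s_4$ is a Gaussian MA($L$) series with coefficients proportional to $(1,\zeta,\dots,\zeta)$.
- $s_k$, $k\ge5$, is a Gaussian AR(1) series with coefficient $1/k$.

For small $\delta$ and $\zeta$ this model belongs to $\mathcal P(\delta)$. We have $\mu_{\tau3}=0$ and $\mu_{\tau4}=\zeta+O(\zeta^2)$ for $\tau\in\mathcal T_1$. Call $\{1,2\},\{3,4\},\{5\},\dots,\{p\}$ the blocks. For $j,k$ in different blocks, $|\mu_{\tau j}-\mu_{\tau k}|\ge c$ and $|\nu_{\tau j}-\nu_{\tau k}|\ge c$ at every lag used.

From now on $\eta=n^{-1/2}$, and $\ell=\sum_\tau\ell_\tau$ is the total quadratic weight in (3).

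**Proposition 1.** *There are constants $K\ge1$ and $\varepsilon_0>0$ with the following property. For $0<\delta,\zeta\le\varepsilon_0$ and $n\ge n_0$, there is an event of probability at least $c$ on which $\xi\le C\eta$ and, for all weights and all stationary points $U$ of (3):*

*(a) if $\ell\ge K(\delta+\eta)$, then $d(U)\ge c\min\{1,\ell\eta/\delta^2\}$;*

*(b) if $\ell\le\varepsilon_0$ and $\zeta\ge\max\{K\eta,\sqrt\ell\,\delta\}$, then $d(U)\ge c\eta/\zeta$.*

*Proof. Step 1: the event.* For two series $x,y$, put $X_{\tau t}(x,y)=x_tx_{t+\tau}^2y_t+x_t^2x_{t+\tau}y_{t+\tau}$. Define
$$
Z_\tau=\operatorname{ave}\{X_{\tau t}(s_1,s_2)-X_{\tau t}(s_2,s_1)\},\qquad \tau\in\mathcal T_2,
$$
$$
Y_\tau=\tfrac12\operatorname{ave}(s_{t3}s_{t+\tau,4}+s_{t4}s_{t+\tau,3}),\qquad \tau\in\mathcal T_1 .
$$

First let $\delta=\zeta=0$. The vector $\sqrt n(Z,Y)$ has a centered Gaussian limit. Its $Y$-coordinates are independent $N(0,1/2)$ variables, independent of the $Z$-coordinates.

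For independent Gaussian series $x,y$ with a common lag-$\tau$ autocorrelation $\mu$, Wick's expansion gives
$$
X_{\tau t}(x,y)=V_{\tau t}(x,y)+x_ty_t+x_{t+\tau}y_{t+\tau}+2\mu(x_{t+\tau}y_t+x_ty_{t+\tau}).
$$
Here $V_{\tau t}$ is $X_{\tau t}$ with the cubic monomials in $x$ replaced by Wick products. The quadratic terms are symmetric in $x$ and $y$, so they cancel in $Z_\tau$.

The families $V(s_1,s_2)$ and $V(s_2,s_1)$ are uncorrelated, since they have different Wick degrees in $s_1$. Within each family, all covariances are sums of products of positive autocorrelations. The limit of $\sqrt n(Z,Y)$ therefore has positive variances and nonnegative covariances. By Slepian's (1962) inequality, the probability that all its coordinates exceed 2 is at least the product of the marginal probabilities, which is positive.

Next, generate the models for all $(\delta,\zeta)$ from the same innovations. As $(\delta,\zeta)\to0$, the summands of $Z_\tau$ and $Y_\tau$ converge in $L^2$ to those at $(0,0)$. For $s_3$ this uses $E|\sigma_{t3}-1|^4\le\operatorname{var}\sigma_{t3}^2\to0$. Each coefficient $\vartheta_t$ of the difference of summands thus tends to zero. By the proof of Lemma 1, these coefficients are dominated by a fixed geometric sequence. So (5) shows that $\sqrt n(Z,Y)$ converges in $L^2$ to its version at $(0,0)$, uniformly in $n$.

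Combining this with Markov's inequality for $\xi$, we find that the event
$$
\xi\le C\eta,\qquad Z_\tau\ge\eta\ \ (\tau\in\mathcal T_2),\qquad Y_\tau\ge\eta\ \ (\tau\in\mathcal T_1)\tag{12}
$$
has probability at least $c$ for small $\delta,\zeta$ and large $n$. The rest of the proof is deterministic on this event. We may assume that $d(U)=\|U-I\|\le\varepsilon$ for a small constant $\varepsilon$, since otherwise (a) and (b) both hold.

*Step 2: the blocks are separated with error $O(\eta)$.* Let $F$ be the population version of (3). By (9), $0\le\nu_\tau(u_j)\le\sum_kw_{jk}\nu_{\tau k}$. The variance identity used in (8) then gives
$$
F(I)-F(U)\ge\sum_{j\ne k}w_{jj}w_{jk}\Big\{\sum_\tau a_\tau(\mu_{\tau j}-\mu_{\tau k})^2+\sum_\tau\ell_\tau(\nu_{\tau j}-\nu_{\tau k})^2\Big\}\tag{13}
$$
for every orthogonal $U$. For $j,k$ in different blocks, the expression in braces is at least $c$, whatever the weights.

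By the inverse function theorem, $U=Be^A$, where $B$ is block diagonal and orthogonal, $A$ is skew-symmetric with zero diagonal blocks, and $\|B-I\|+\|A\|\le C\varepsilon$. Put $\Phi_B(A)=F(Be^A)$.

The function $F$ depends only on the squared entries of its argument. Hence $\Phi_B(SAS)=\Phi_B(A)$ for every diagonal sign matrix $S$ that is constant on blocks. The average of $SAS$ over such $S$ is zero, so $\nabla\Phi_B(0)=0$.

By (13), the Hessian of $\Phi_I$ at zero has all eigenvalues at most $-c$. Since $F$ is a polynomial with bounded coefficients, this persists, with a smaller $c$, throughout our neighborhood when $\varepsilon$ is small. Thus $\|\nabla\Phi_B(A)\|\ge c\|A\|$. On the other hand, $U$ is stationary for $\hat F$, and the derivatives of $\hat F-F$ are $O(\eta)$. Therefore $\|A\|\le C\eta$.

*Step 3: reduction to one angle.* Let $J=\{j,k\}$ be $\{1,2\}$ or $\{3,4\}$. By Step 2, Lemma 2 applies with $\rho\le C\eta$. It yields
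$$
\hat\mu_\tau(Rq)=\hat\mu_\tau(q)+O(\eta^2),\qquad \hat\nu_\tau(Rq)=\hat\nu_\tau(q)+O(\eta^2).
$$
Write $q(\theta)=e_j\cos\theta+e_k\sin\theta$. For a function $f$ on the sphere, put $f^+(\theta)=f(q(\theta))+f(q(\theta+\pi/2))$. The restricted criterion is
$$
H(\theta)=\sum_\tau a_\tau(\hat\mu_\tau^2)^+(\theta)+\sum_\tau\ell_\tau(\hat\nu_\tau^2)^+(\theta)+O(\eta^2).
$$
This function and all remainders below are trigonometric polynomials of degree at most 8. Bounds on the remainders therefore also hold for their derivatives. Likewise $\sup|H''|\le C\operatorname{osc}H$, where $\operatorname{osc}H=\max H-\min H$.

The matrix $Q$ is a rotation by an angle $\hat\theta$ with $|\hat\theta|\le Cd(U)$ and $H'(\hat\theta)=0$. The mean value theorem gives
$$
|H'(0)|\le C\,d(U)\operatorname{osc}H .\tag{14}
$$
If $\hat C_\tau$ denotes the symmetric matrix of $\hat\mu_\tau$, then
$$
(\hat\mu_\tau^2)^+(\theta)=\text{const}+\tfrac12\big\{(\hat C_{\tau,jj}-\hat C_{\tau,kk})\cos2\theta+2\hat C_{\tau,jk}\sin2\theta\big\}^2 .\tag{15}
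$$
The derivative of (15) at zero is $4(\hat C_{\tau,jj}-\hat C_{\tau,kk})\hat C_{\tau,jk}$.

*Step 4: the block $\{1,2\}$.* Here (15) has oscillation $O(\delta^2+\eta^2)$, and its derivative at zero is $O(\delta\eta+\eta^2)$.

Put $f_\tau=\hat\nu_\tau-\nu_\tau$. On this block $\nu_\tau(q(\theta))=\nu_{\tau1}+O(\delta)$, so
$$
(\hat\nu_\tau^2)^+=(\nu_\tau^2)^++2\nu_{\tau1}f_\tau^++O(\delta\eta+\eta^2).
$$
The population term equals $4\{(\bar\mu+x)^4+(\bar\mu-x)^4\}$, where $\bar\mu=(\mu_{\tau1}+\mu_{\tau2})/2$ and $x=\frac12(\mu_{\tau1}-\mu_{\tau2})\cos2\theta$. It is even in $\theta$ and has oscillation $O(\delta^2)$.

To differentiate $f_\tau^+$, let $\hat m(u)=\operatorname{ave}(u^Ts_t)^2(u^Ts_{t+\tau})^2$ and $m=E\hat m$. Write $\hat S^{-1/2}=I+\Delta$. Centering changes $\hat m$ by $O(\eta^2)$, because odd moments vanish. Hence, for unit $u$,
$$
f_\tau(u)=\hat m(u)-m(u)+\nabla m(u)^T\Delta u+O(\eta^2).
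$$
We have $m(u)=\|u\|^4+2(u^T\Lambda_\tau u)^2+\sum_ku_k^4\kappa_{\tau k}$, and $\kappa_{\tau1}=\kappa_{\tau2}=0$. For $u=q(\theta)$ this gives $\nabla m(u)=(4+8\mu_{\tau1}^2)u+O(\delta)$.

The sum of $u^T\Delta u$ over $u=q(\theta)$ and $u=q(\theta+\pi/2)$ is $\Delta_{11}+\Delta_{22}$, which does not depend on $\theta$. Also $m^+$ is even, and $(\hat m^+)'(0)=2Z_\tau$. It follows that $(f_\tau^+)'(0)=2Z_\tau+O(\delta\eta+\eta^2)$. Altogether,
$$
H'(0)=4\sum_\tau\ell_\tau\nu_{\tau1}Z_\tau+O(\delta\eta+\eta^2),\qquad \operatorname{osc}H\le C(\delta^2+\ell\eta+\eta^2).
$$
Here $\nu_{\tau1}=2\cdot4^{-\tau}\ge c$. If $\ell\ge K(\delta+\eta)$ with $K$ large, then (12) gives $H'(0)\ge c\ell\eta$, while $\operatorname{osc}H\le C(\delta^2+\ell\eta)$. Now (14) proves (a).

*Step 5: the block $\{3,4\}$.* Expanding the standardization gives
$$
\hat C_{\tau,34}=Y_\tau+(\mu_{\tau3}+\mu_{\tau4})\Delta_{34}+O(\eta^2)=Y_\tau+O(\zeta\eta+\eta^2).
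$$
Also $\hat C_{\tau,33}-\hat C_{\tau,44}=-\zeta+O(\zeta^2+\eta)$. So (15) has oscillation $O(\zeta^2+\eta^2)$, and its derivative at zero is $-4\zeta Y_\tau+O(\zeta^2\eta+\eta^2)$.

On this block $\nu_\tau(q(\theta))=O(\delta+\zeta^2)$, and $(\nu_\tau^2)^+$ is even. Hence $(\hat\nu_\tau^2)^+$ has oscillation $O(\delta^2+\zeta^4+\eta^2)$, and its derivative at zero is $O(\delta\eta+\zeta^2\eta+\eta^2)$. Altogether,
$$
H'(0)=-4\zeta\sum_\tau a_\tau Y_\tau+O(\zeta^2\eta+\ell\delta\eta+\eta^2),\qquad \operatorname{osc}H\le C(\zeta^2+\ell\delta^2+\eta^2).
$$
Under the conditions of (b), we have $\sum_\tau a_\tau=1-\ell\ge1/2$, $\ell\delta\le\sqrt{\varepsilon_0}\,\zeta$ and $\eta\le\zeta/K$. For small $\varepsilon_0$ and large $K$, (12) gives $|H'(0)|\ge c\zeta\eta$, while $\operatorname{osc}H\le C\zeta^2$. Now (14) proves (b). ∎

Put $\ell_*=\max\{\delta^{2/3},2K\eta\}$. For small $\delta_0$ and large $n_0$, we have $K(\delta+\eta)\le\ell_*\le\varepsilon_0$. Moreover,
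$$
\delta^{2/3}\le2K\eta\quad\Longrightarrow\quad\sqrt{\ell_*}\,\delta\le(2K\eta)^2\le K\eta .\tag{16}
$$

**Proof of Theorem 2.** Choose $\zeta=\max\{\delta^{4/3},K\eta\}$, which does not depend on the weights. By (16), $\zeta\ge\sqrt{\ell_*}\,\delta$. Apply (a) when $\ell\ge\ell_*$ and (b) when $\ell<\ell_*$. In both cases
$$
d(U)\ge c\min\{1,\eta\delta^{-4/3}\}.
$$
After decreasing $\delta_0$ and increasing $n_0$, this bound dominates the term $C\xi\le C\eta$ in (6). The theorem follows. ∎

**Lower bound in Theorem 1.** After normalization, (2) is a case of (3) with $c\lambda\le\ell\le\lambda$. There are three cases.

- If $\ell\ge\ell_*$, the first term of $h(\ell,\delta)$ is the larger one. Apply (a) with any admissible $\zeta$.
- If $\ell\le\delta^{2/3}$, the second term is the larger one. Apply (b) with $\zeta=\max\{\sqrt\ell\,\delta,K\eta\}$.
- If $\delta^{2/3}<\ell<2K\eta$, then (16) allows us to apply (b) with $\zeta=K\eta$. This gives $d(U)\ge c$.

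In each case $d(U)^2\ge c\min\{1,h(\lambda,\delta)/n\}$ with probability at least $c$. Since $h\ge\delta^{-8/3}$, (6) transfers the bound to $D$ as in the proof of Theorem 2. ∎

### A.4 Lower bound in Theorem 3

Use the model of Section A.3. Compare $\Omega=I$ with $\Omega=G_\theta$, the rotation by $\theta\in(0,\pi/4]$ in the first two coordinates. The other coordinates are independent of these two and have the same law under both hypotheses.

Let $\Sigma_1,\Sigma_2$ be the $n\times n$ covariance matrices of $s_1,s_2$. The AR(1) spectral densities show that their eigenvalues lie in $[c,C]$ and that $\|\Sigma_1-\Sigma_2\|_{\rm op}\le C\delta$. The rotation leaves $I_2\otimes\Sigma_1$ invariant, so it changes $\operatorname{diag}(\Sigma_1,\Sigma_2)$ by at most $C\delta\theta$ in operator norm. The Kullback–Leibler divergence between the two Gaussian laws is therefore at most $Cn\delta^2\theta^2$.

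Take $\theta=c\min\{1,(\sqrt n\,\delta)^{-1}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Every $\Gamma$ satisfies $D(\Gamma)+D(\Gamma G_\theta)\ge c\theta$. Indeed, by (1), some row of $\Gamma$ makes an angle of at most $CD(\Gamma)$ with the first coordinate axis, whereas $G_\theta^Te_1$ makes an angle of at least $\theta$ with every axis. Hence any estimator has mean squared error at least $c\theta^2$ under one of the two hypotheses. ∎
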